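# The quadratic 0–1 knapsack problem on edge series–parallel graphs: a short proof by exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rader and Woeginger proved that the quadratic 0–1 knapsack problem on edge series–parallel graphs is solvable in pseudo-polynomial time, and that it has a fully polynomial time approximation scheme if the costs are non-negative. We prove both results by one exchange argument on lists of feasible solutions. Our scheme uses no exact algorithm as a subroutine, no rounded instance, and no estimate of the optimum. It can be implemented in time $O(n^3/\varepsilon^2)$, compared with the original bound $O(n^5/\varepsilon^2)$.

*Keywords:* Quadratic knapsack problem; Series–parallel graph; Approximation scheme; Exchange argument

## 1. Introduction

An instance of the *quadratic 0–1 knapsack problem* (QKP) of Gallo et al. [2] consists of a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, integer *weights* $a_i\ge 0$, an integer capacity $b\ge 0$, and integer *costs* $c_i$ and $c_{ij}$. The task is to

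$$
\begin{aligned}
\text{maximize}\quad & F(S)=\sum_{i\in S}c_i+\sum_{ij\in E,\ i,j\in S}c_{ij}\\
\text{subject to}\quad & a(S)=\sum_{i\in S}a_i\le b,\qquad S\subseteq V.
\end{aligned}
$$

We call $F(S)$ the *value* of $S$, and we call $S$ *feasible* if $a(S)\le b$. Let OPT be the optimal value, and let $U=\sum|c_i|+\sum|c_{ij}|$. A *fully polynomial time approximation scheme* (FPTAS) finds, for $0<\varepsilon<1$, a feasible set of value at least $(1-\varepsilon)\mathrm{OPT}$ in time polynomial in the input size and $1/\varepsilon$. Our time bounds count arithmetic operations on numbers of polynomial length.

For edge series–parallel graphs, Rader and Woeginger [8] gave exact algorithms with running times $O(nb^2)$ and $O(nU^2)$, and an FPTAS with running time $O(n^5/\varepsilon^2)$ for non-negative costs. They obtain the FPTAS in stages. First they solve the problem exactly, by separate recurrences for series and for parallel compositions. Then they bound OPT from below, round the costs in the manner of Ibarra and Kim [4], and compare the rounded instance with the original one. Pferschy and Schauer [7] extended the FPTAS to graphs of bounded treewidth, a class also treated by Kapoor and Kaul [5]. To our knowledge, the earlier proofs of the FPTAS all pass through an exact dynamic program and a rounding of the input.

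In this note we dispense with both. We take unions of feasible sets, and we keep only the lightest among similar ones. Series and parallel compositions are handled by the same step, and every set is judged by the original functions $a$ and $F$. Each stored set is a solution of the whole instance, so its value is at most OPT. This fact replaces the lower bound on OPT, and it removes the need for the assumption $a_i+a_j\le b$ $(ij\in E)$ made in [8].

The ingredients are classical. Lists of partial knapsack solutions go back to Nemhauser and Ullmann [6]. Thinning a list on a scale set by its own best value is Sahni's *interval partitioning* [10]. Classifying partial solutions by their terminals is standard for series–parallel graphs [11], and is also done in [8]. Our contribution is the short proof that results from combining them, and the improvement of the time bound of [8].

*Organization of the paper.* Section 2 fixes the terminology. Section 3 contains the complete proof of the FPTAS. Section 4 speeds up the algorithm and derives the two pseudo-polynomial bounds from the same argument. Section 5 shortens the hardness proof of [8] for vertex series–parallel graphs, and Section 6 closes with some remarks.

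## 2. Series–parallel graphs

An *edge series–parallel* (ESP) graph has a left and a right *terminal*; its other vertices are *inner*. It is either a single edge joining the terminals, or it is composed of two disjoint ESP graphs $H_1,H_2$ in one of two ways.

- *In series:* the right terminal of $H_1$ is glued to the left terminal of $H_2$, and the resulting vertex becomes inner.
- *In parallel:* the left terminals are glued together, and so are the right terminals.

We use two standard facts [1,11,12]: a simple ESP graph has $m=O(n)$ edges, and a sequence of $m-1$ compositions that builds it from its edges can be found in linear time. Fix such a sequence for $G$. The subgraphs that occur in it, including the single edges and $G$ itself, are called *pieces*. Gluing takes place only at terminals, and an inner vertex stays inner. Since no piece has an isolated vertex, this gives the following.

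**Observation 2.1.** *All edges of $G$ at an inner vertex of a piece $H$ belong to $H$. In particular, such a vertex lies in no piece that is edge-disjoint from $H$.*

## 3. A fully polynomial time approximation scheme

In this section $G$ is ESP, and every feasible set has non-negative value. The latter holds in particular if all costs are non-negative.

Put $q=\lceil m/\varepsilon\rceil$. For every piece $H$ we compute a list $\mathcal L(H)$ of feasible subsets of $V(H)$. If $H$ is an edge, we list all its feasible subsets. If $H$ is composed of $H_1$ and $H_2$, in either way, we proceed as follows.

- **Merge.** The *candidates* are the feasible sets $S_1\cup S_2$ with $S_1\in\mathcal L(H_1)$ and $S_2\in\mathcal L(H_2)$.
- **Thin.** Let $M$ be the largest value of a candidate. The *level* of a candidate $S$ is $\lfloor qF(S)/M\rfloor\in\{0,\dots,q\}$, or $0$ if $M=0$. Candidates that have the same level and contain the same terminals of $H$ form a *class*. The list $\mathcal L(H)$ receives one candidate of least weight from each class.

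The output is a set of largest value in $\mathcal L(G)$.

**Lemma 3.1.** *The list $\mathcal L(G)$ contains a set of value at least $(1-\varepsilon)\mathrm{OPT}$.*

**Proof.** Follow the sequence of compositions. At the start the *current* pieces are the edges, and each composition replaces two current pieces by their union. Thus current pieces are edge-disjoint. We maintain a feasible set $X$ such that

$$X\cap V(H)\in\mathcal L(H)\quad\text{for every current piece }H.\tag{1}$$

At the start we take an optimal $X$. It satisfies (1), because subsets of feasible sets are feasible.

Suppose that $H$ is now composed of $H_1$ and $H_2$. The feasible set $S=X\cap V(H)$ is the union of $X\cap V(H_1)$ and $X\cap V(H_2)$, so it is a candidate by (1). Let $S'$ be the candidate kept from its class, and make the exchange

$$X'=(X\setminus S)\cup S'.$$

The sets $S$ and $S'$ differ only in inner vertices of $H$. By Observation 2.1, these vertices lie in no other current piece and have no neighbours in $X\setminus S$. The first fact shows that $X'$ satisfies (1) after the composition. The second shows that

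$$F(X')-F(X)=F(S')-F(S)\ge -M/q\ge-\mathrm{OPT}/q.$$

Here we used that $S$ and $S'$ have the same level, and that $M$ is the value of a feasible set. Moreover $a(X')-a(X)=a(S')-a(S)\le0$, so $X'$ is feasible. We continue with $X'$ in place of $X$.

After all $m-1$ compositions, $X$ belongs to $\mathcal L(G)$ and has lost at most $(m-1)\mathrm{OPT}/q\le\varepsilon\,\mathrm{OPT}$ in value. □

Each list has at most $4(q+1)=O(n/\varepsilon)$ members. Hence each of the $O(n)$ compositions examines $O(n^2/\varepsilon^2)$ unions, and each union can be formed, evaluated and filed under its class in $O(n)$ time. The total is $O(n^4/\varepsilon^2)$, and we have proved the main result.

**Theorem 3.2.** *QKP on ESP graphs with non-negative costs has an FPTAS. The same holds for costs of arbitrary sign, provided that every feasible set has non-negative value.*

## 4. Pseudo-polynomial time algorithms

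We first show that a union can be handled in constant time, and then change the thinning rule to obtain exact algorithms.

### 4.1. Constant time per union

Let $H$ be composed of $H_1$ and $H_2$. Let $T_k$ be the set of terminals of $H_k$, and put $T=T_1\cup T_2$. This set has at most three elements and contains the terminals of $H$.

From now on we merge $S_1$ and $S_2$ only if they agree on the common vertices of $H_1$ and $H_2$, which are terminals of both. The proof of Lemma 3.1 uses no other pairs, so it remains valid. For such a pair, $S=S_1\cup S_2$ satisfies $S\cap V(H_k)=S_k$ for $k=1,2$, and

$$F(S)=F(S\cap T)+\sum_{k=1}^{2}\bigl(F(S_k)-F(S_k\cap T_k)\bigr).\tag{2}$$

Indeed, by Observation 2.1 the $k$th summand consists of exactly those terms of $F(S)$ that involve an inner vertex of $H_k$, and no term does so for both $k$. The remaining terms make up $F(S\cap T)$. The same identity holds with $a$ in place of $F$.

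We store each listed set as its weight, its value, the terminals it contains, and pointers to $S_1$ and $S_2$. The costs of edges inside the sets $T$ are looked up in advance, by one radix sort of the edges together with the $O(n)$ vertex pairs concerned. By (2), a union then takes constant time. The output is recovered from the pointers in $O(n)$ time. Consequently, if the classes at each piece are indexed by an array of size $N\ge4$, the algorithm runs in time $O(nN^2)$. For the scheme of Section 3 we have $N=4(q+1)$.

### 4.2. Exact thinning

Now allow arbitrary costs, and replace the thinning step by either of the following rules.

- Among the candidates with the same terminals and the same weight, keep one of largest value. Here $N=4(b+1)$.
- Among the candidates with the same terminals and the same value, keep one of least weight. Here $N=4(2U+1)$.

Under both rules, the exchange in the proof of Lemma 3.1 has $a(S')\le a(S)$ and $F(S')\ge F(S)$. So $X$ stays feasible and optimal, and $\mathcal L(G)$ contains an optimal solution. Reading $b$ and $U$ as $1$ in the bounds when they vanish, we obtain the following theorem.

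**Theorem 4.1.** *QKP on ESP graphs can be solved exactly in time $O(nb^2)$, and also in time $O(nU^2)$, for costs of arbitrary sign. Under the hypotheses of Theorem 3.2, the FPTAS can be implemented in time $O(n^3/\varepsilon^2)$.*

## 5. Negative results

Some restriction on the signs is needed for approximation. With arbitrary costs and unless P = NP, no polynomial time algorithm has a finite guarantee, even on stars [8, Theorem 5.2].

The other negative result of [8] concerns *vertex series–parallel* (VSP) graphs. Start from one-vertex digraphs and allow two operations: the disjoint union of two digraphs, and their disjoint union together with all arcs from the sinks of the first to the sources of the second. A graph is VSP if it has an orientation with the same transitive closure as a digraph built in this way. Once one notices that complete graphs are VSP, the familiar reduction from CLIQUE (see, e.g., [5]) applies. As in [8], we use the costs 1 and 2.

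**Theorem 5.1** (Rader and Woeginger [8]). *QKP on VSP graphs is strongly NP-hard.*

**Proof.** The second operation builds the directed path $1\to2\to\dots\to n$. Its transitive closure is an orientation of $K_n$, so $K_n$ is VSP.

It is NP-complete to decide whether a graph $\Gamma$ on $n$ vertices has a clique of size $k\ge2$ [3]. Take $G=K_n$, $b=k$, and $a_i=1$, $c_i=0$ for all $i$. Let $c_{ij}=2$ on the edges of $\Gamma$ and $c_{ij}=1$ elsewhere. A feasible set spans at most $\binom k2$ edges of $G$, so it has value at least $2\binom k2$ exactly when it is a $k$-clique of $\Gamma$. All numbers are polynomially bounded. □

The reduction in [8] gives more than this statement, namely hardness on complete bipartite graphs.

## 6. Conclusion

One exchange argument yields both pseudo-polynomial algorithms of [8] and their FPTAS for non-negative costs. It uses little about ESP graphs. Let a connected graph be given together with a sequence of edge-disjoint unions that builds it from its edges, and call a vertex of a piece a terminal if it meets an edge outside that piece. Then Observation 2.1 holds by definition. If no piece has more than $k\ge2$ terminals, Section 3 applies with lists of size at most $2^k(q+1)$, and gives an FPTAS for fixed $k$ under the same sign condition.

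Such sequences are the branch decompositions of Robertson and Seymour [9]. They exist with bounded $k$ for graphs of bounded treewidth, the setting of [7]. For a rooted tree one obtains $k=2$ by composing each edge with the subtree below it and uniting the branches at each vertex two at a time. Section 4 applies to this sequence as well, so Theorem 4.1 also holds for trees.

We do not settle the question, raised in [8], whether QKP on ESP graphs can be solved in time $O(nb)$.
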